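\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ccov}{C_{\mathtt{cov}}}
\newcommand{\Qstar}{Q^\star}
\newcommand{\pistar}{\pi^\star}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\ehat}{\widehat{e}}
\newcommand{\veps}{\varepsilon}
\newcommand{\simhedge}{\texttt{SimHedge}}
\newcommand{\simgolf}{\texttt{SimGolf}}

\title{The Power of Resets: A Short Proof and a Faster Rate}
\author{Claude}
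\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resets let a reinforcement learning agent sample the same transition many
times. \citet{mfr} showed that they make every MDP with bounded coverability
learnable under $\Qstar$-realizability alone, using
$\widetilde O(H^5\Ccov^2\log(|\cQ|/\delta)/\veps^4)$ episodes. We revisit
this theorem.
\begin{enumerate}
\item We give a short, self-contained proof of the guarantee, based on a
multiplicative weights learner. It needs no confidence sets, no uniform
convergence, and no coverability potential lemma.
\item The same proof improves the bound to
$\widetilde O(H^4\Ccov\log(|\cQ|/\delta)/\veps^2)$.
\end{enumerate}
The learner tests the Bellman equation at one point per round, to a
\emph{random precision}. The test rejects a candidate with probability at least
of the order of its squared Bellman error, yet uses only polylogarithmically
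many resets on average. We also give a short proof of the guarantee for the
original algorithm, \simgolf.
\end{abstract}

\section{Introduction}

An agent that trains in a simulator can usually return to a state it has seen
and try again. This ability, known as \emph{local simulator access}, has been
studied extensively with linear function approximation \citep{weisz,li,yin}.
\citet{mfr} extended its reach to general function classes. Their main theorem
(Theorem 3.1 of that paper) says that if a finite class $\cQ$ contains
$\Qstar$, and the MDP has horizon $H$ and coverability $\Ccov$, then an
$\veps$-optimal policy can be learned with probability $1-\delta$ from
\begin{equation}\label{eq:old}
\widetilde O\big(H^5\Ccov^2\log(|\cQ|/\delta)/\veps^4\big)
\end{equation}
episodes. Bellman completeness is not assumed.

Their proof, the only one we know of, analyzes an optimistic algorithm called
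\simgolf. It has four parts: a two-sided Freedman bound that compares
empirical and population Bellman errors uniformly over functions, layers and
rounds; a validity lemma for the confidence sets; a second uniform bound for
the initial state; and the potential lemma of \citet{xie}, whose proof assigns
a burn-in time to every state-action pair. Most of this work goes into
transferring information from the data of past policies to the present policy.
So we ask:
\begin{center}
\emph{Can the power of resets be established by looking at one round at a time?}
\end{center}

\subsection{Contributions}

\paragraph{A one-round argument.}
We keep a distribution $p$ over $\cQ$ and update it multiplicatively. We show
that in each round $1/p(\Qstar)$ shrinks in expectation, unless $p$ already
gives a near-optimal policy. Since $1/p(\Qstar)$ starts at $|\cQ|$ and never
drops below one, the theorem follows from Markov's inequality. The one-round
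estimate rests on two short lemmas: one is Hoeffding's inequality for a single
function at a single point, and the other is Cauchy--Schwarz.

\paragraph{A faster rate.}
Under the same assumptions, and with the same form of output, the argument
saves a factor $H\Ccov/\veps^2$ over \eqref{eq:old}, up to logarithms.
\citet{mfr} asked whether their polynomial could be improved.

\paragraph{Sources of the ideas.}
Optimistic exponential weights, and their analysis by decoupling, are due to
\citet{zhang}. Decoupling under coverability appears in \citet{lwz}. Random
precision is the \emph{precision sampling} technique of \citet{ako}. Our
contribution is to observe that precision sampling turns resets into a
$\{0,1\}$-valued loss whose mean controls the squared Bellman error, which is
the input that decoupling needs.

\paragraph{Paper organization.}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} gives the
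algorithm and the results, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:related} discusses earlier work.
Appendices~\ref{app:lemmas} and~\ref{app:main} contain the entire proof of the
main result. Appendix~\ref{app:golf} treats \simgolf{} and is not needed for
that proof.

\section{Setup: Reinforcement Learning with Resets}\label{sec:setup}

An MDP has a state space $\cX$, a finite action space $\cA$, and a horizon
$H$. An episode starts at a random state $x_1$. At each layer
$h\in[H]=\{1,\dots,H\}$ the agent plays an action $a_h$ and observes a reward
$r_h\in[0,1]$ and a state $x_{h+1}$, whose law depends only on $(h,x_h,a_h)$.
A policy $\pi$ has value $J(\pi)=\E^\pi[\sum_h r_h]$ and occupancy measures
$d_h^\pi(x,a)=\P^\pi[x_h=x,\,a_h=a]$. Let $\pistar$ be an optimal policy and
$\Qstar$ the optimal state-action value function.

\subsection{Local Simulator Access}

The learner does not know the MDP. It may begin each episode either at a fresh
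initial state or at a state and layer that it has already visited. Its
\emph{sample complexity} is the total number of episodes of both kinds.

\subsection{Additional Notation}

For $g=(g_1,\dots,g_H)$ with $g_h:\cX\times\cA\to[0,H]$, let $\pi_g$ be the
greedy policy, with ties broken in a fixed way. Put
$V^g_h(x)=\max_a g_h(x,a)$ and $V^g_{H+1}=0$. The value that $g$ predicts is
$v(g)=\E[V^g_1(x_1)]$. Its \emph{Bellman error} at a point $z=(h,x,a)$ is
\[
e_g(z)=g_h(x,a)-\E\big[r_h+V^g_{h+1}(x_{h+1})\mid x_h=x,\ a_h=a\big].
\]
Thus $|e_g|\le 2H$, $e_{\Qstar}=0$ and $v(\Qstar)=J(\pistar)$. To make
\emph{$n$ resets at $z$} is to return $n$ times to state $x$ at layer $h$ and
play $a$. The outcomes $(r^k,y^k)_{k\le n}$ give, for every $g$, the unbiased
estimate
\[
\ehat_g(z)=g_h(x,a)-\frac1n\sum_{k=1}^n\big(r^k+V^g_{h+1}(y^k)\big).
\]
Let $d_g(z)=d_h^{\pi_g}(x,a)/H$. This is the law of $(h,x_h,a_h)$ under
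$\pi_g$ when $h$ is uniform in $[H]$. Under $\pi_g$ we have
$g_h(x_h,a_h)=V_h^g(x_h)$, so the Bellman errors telescope:
\begin{equation}\label{eq:telescope}
v(g)-J(\pi_g)
=\sum_{h=1}^H\E^{\pi_g}\big[V^g_h(x_h)-r_h-V^g_{h+1}(x_{h+1})\big]
=H\sum_z d_g(z)e_g(z).
\end{equation}
If $\cX$ is uncountable, read sums over $z$ as integrals, and the finitely
many $d_g$ that occur as densities with respect to their sum. Logarithms are
natural, and $\widetilde O$ hides polylogarithmic factors.

\section{Learning with Resets via Multiplicative Weights}\label{sec:main}

We make the two assumptions of \citet{mfr}.

\begin{assumption}[$\Qstar$-realizability]\label{ass:real}
The learner is given a finite class $\cQ$ of $[0,H]$-valued functions
$g=(g_1,\dots,g_H)$, and $\Qstar\in\cQ$.
\end{assumption}

\begin{assumption}[Coverability; \citealp{xie}]\label{ass:cover}
The coefficient
$\Ccov=\max_{h}\inf_{\mu_h}\sup_\pi\|d_h^\pi/\mu_h\|_\infty$ is finite, where
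$\mu_h$ ranges over distributions on $\cX\times\cA$.
\end{assumption}

If $d^\pi_h\le c\,\mu_h$ for all $\pi$, then
$\sum_{x,a}\max_g d_h^{\pi_g}(x,a)\le c$. Taking the infimum over $c$ and
averaging over $h$ gives the only consequence of coverability that we use:
\begin{equation}\label{eq:envelope}
m(z):=\max_{g\in\cQ}d_g(z)\qquad\text{satisfies}\qquad
1\le\sum_z m(z)\le\Ccov .
\end{equation}

\subsection{Algorithm}

In each round, \simhedge{} (Algorithm~\ref{alg:main}) follows a random
candidate to a random layer and tests all candidates there. A candidate gains
a little weight for predicting a high value, and loses half of its weight for
failing the test. The numbers $u_t$ set the precision of the tests. Most tests
are coarse and cheap, and a few are fine and expensive.

\begin{algorithm}[ht]
\caption{\simhedge: Multiplicative Weights with Random-Precision Tests}
\label{alg:main}
\begin{algorithmic}[1]
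\State \textbf{input:} class $\cQ$, coverability $\Ccov$, and
$\veps,\delta\in(0,1)$.
\State Set $\lambda=\dfrac{\veps}{40H^4\Ccov}$, \ $\eta=\lambda^2H^4\Ccov
=\dfrac{\lambda\veps}{40}$, \ $L=\log\dfrac1\eta$, \
$N=\left\lceil\dfrac{2\log(2|\cQ|/\delta)}{\lambda\veps}\right\rceil$.
\State Draw $u_1,\dots,u_N$ independently and uniformly from $[\eta,1]$, and
set $n_t=\lceil L/u_t\rceil$.
\State Redraw the whole sequence until $\sum_t(1+n_t)\le 4NL^2$.
\label{line:redraw}
\State Let $p_1$ be uniform on $\cQ$.
\For{$t=1,\dots,N$}
\State Draw $f\sim p_t$ and a uniform layer $h\in[H]$. Run $\pi_f$, and record
$x_1$ and $z=(h,x_h,a_h)$.
\State Make $n_t$ resets at $z$. For each $g\in\cQ$, set
$F_g=\mathbf{1}\{|\ehat_g(z)|>2H\sqrt{u_t}\}$.\label{line:test}
\State Update $p_{t+1}(g)\propto p_t(g)\exp\big(\lambda V^g_1(x_1)\big)\,2^{-F_g}$.
\EndFor
\State \textbf{return:} $\pihat=\pi_g$, where $g\sim\frac1N\sum_{t=1}^Np_t$.
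\end{algorithmic}
\end{algorithm}

\subsection{Main Result}

As in the original theorem, the output is a random greedy policy, and
$\E[J(\pihat)]$ averages over this final draw only.

\begin{theorem}[Main guarantee for \simhedge]\label{thm:main}
Under Assumptions~\ref{ass:real} and~\ref{ass:cover}, for any
$\veps,\delta\in(0,1)$, Algorithm~\ref{alg:main} achieves
$J(\pistar)-\E[J(\pihat)]\le\veps$ with probability at least $1-\delta$. The
number of episodes is always at most
\[
4NL^2=O\left(\frac{H^4\Ccov\log(2|\cQ|/\delta)}{\veps^2}\,
\log^2\frac{2H\Ccov}{\veps}\right).
\]
In particular, the sample complexity \eqref{eq:old} is attained.
\end{theorem}

The dependence on $\Ccov$ and $\veps$ is optimal up to logarithms, already for
multi-armed bandits, where $\Ccov$ is the number of arms \citep{mt}.

\begin{remark}[Layerwise realizability]
Suppose we know only that each $\Qstar_h$ is the $h$th component of some
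member of $\cQ$. Then we run the algorithm on the product of the component
classes. This multiplies $\log|\cQ|$ by at most $H$, and the bound remains
within \eqref{eq:old}.
\end{remark}

\paragraph{Proof sketch.}
If a candidate $g\sim p_t$ has a poor policy, then either it predicts less
than $J(\pistar)$ or it predicts more than it earns. In the first case it
loses weight relative to $\Qstar$ through the factor
$\exp(\lambda V_1^g(x_1))$. In the second case it has, on average, a large
squared Bellman error at the point being tested (Lemma~\ref{lem:decouple}), so
it fails the test more often than $\Qstar$ does (Lemma~\ref{lem:test}). Either
way, $\Qstar$ gains mass.

\subsection{The Guarantee for \simgolf{} Itself}\label{sec:golf}

\citet{mfr} state their theorem for a particular algorithm, so we prove that
version too. Given $N$, \simgolf{} sets $\beta=32\log(2HN|\cQ|/\delta)$ and
$K=\lceil16N/\beta\rceil$. In round $t\in[N]$ it chooses $g^t$ to maximize
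$\sum_{i<t}V_1^g(x_1^i)$ over
\[
\cQ^t=\Big\{g\in\cQ:\ \sum_{i<t}\ell^i_h(g)\le\beta\ \text{ for all }h\in[H]\Big\},
\]
and chooses arbitrarily if this set is empty. It runs $\pi_{g^t}$, makes $K$
resets at each visited point $z^t_h=(h,x^t_h,a^t_h)$, and records
$\ell_h^t(g)=\ehat_g(z^t_h)^2$. It returns $\pihat=\pi_{g^t}$ for a uniformly
random $t\in[N]$.

\begin{theorem}[Guarantee for \simgolf; \citealp{mfr}]\label{thm:golf}
Let Assumptions~\ref{ass:real} and~\ref{ass:cover} hold, with the functions in
$\cQ$ taking values in $[0,1]$, and let $\veps,\delta\in(0,1)$. Let $N$ be the
least positive integer with $N\ge49H^2\Ccov\beta\log(N+1)/\veps^2$. Then
\simgolf{} achieves $J(\pistar)-\E[J(\pihat)]\le\veps$ with probability at
least $1-\delta$, and its sample complexity is bounded by \eqref{eq:old}.
\end{theorem}

\begin{remark}[Normalization]
\citet{mfr} introduce $\cQ$ with range $[0,H]$, but their parameters and their
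proof, which uses $\ell_h^t(g)\le4$, are calibrated to range $[0,1]$. The
difference matters. If the first transition decides by a fair coin whether all
later rewards are $0$ or all are $1$, then
$\E\sum_t\ell^t_1(\Qstar)=N(H-1)^2/(4K)\approx(H-1)^2\beta/64$, which is far
above the threshold $\beta$ when $H$ is large. Dividing rewards, values and
$\veps$ by $H$ extends Theorem~\ref{thm:golf} to range $[0,H]$, with $H^9$ in
place of $H^5$. Theorem~\ref{thm:main} attains \eqref{eq:old} as stated, for
range $[0,H]$.
\end{remark}

\section{Conclusion and Open Problems}\label{sec:conclusion}

A test with random precision reduces learning with resets to a one-round
calculation for multiplicative weights. Two questions remain.
\begin{itemize}
\item What is the optimal dependence on $H$? We have not tried to optimize it.
\item Can the rate of Theorem~\ref{thm:main} be achieved efficiently? Like
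\simgolf, our algorithm is computationally inefficient, and we do not address
the separate results of \citet{mfr} on efficient learning under pushforward
coverability.
\end{itemize}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Optimistic exponential weights.}
Tracking the relative weight of a comparator is the standard way to analyze
multiplicative weights \citep{fs}. The factor $\exp(\lambda V_1^g(x_1))$ is
the ``Feel-Good'' term of \citet{zhang}, whose results for MDPs assume
deterministic transitions. \citet{dann} and \citet{az} handle stochastic
transitions under completeness assumptions. \citet{foster} connect the method
to the decision-estimation coefficient, and \citet{lzg} give high-probability
regret bounds for Feel-Good Thompson Sampling.

\paragraph{Coverability.}
\citet{xie} introduced coverability, related it to sums like the one in
\eqref{eq:envelope}, and used it to analyze \texttt{GOLF} \citep{jin} under
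Bellman completeness. Lemma~\ref{lem:decouple} is not new. It extends the
finite-action decoupling lemma of \citet{zhang}, and it is essentially the
calculation behind Lemma~34 of \citet{lwz}, where it is applied to
Bellman-complete MDPs. We prove it in full below.

\paragraph{Repeated sampling and random precision.}
Resampling a transition to remove the bias of the squared Bellman residual
goes back to \citet{baird}. \simgolf{} uses the same large number of resets at
every point. \citet{ako} estimate a sum by comparing rough estimates of its
terms with uniformly random thresholds, and Lemma~\ref{lem:test} applies this
device to squared Bellman errors. A closely related idea in property testing
is Levin's work investment strategy \citep[see][]{goldreich}.

\section{Preliminary Lemmas for Proof of Theorem~\ref{thm:main}}
\label{app:lemmas}

We use the inequality of \citet{hoeffding}: an average of $n$ independent
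random variables, each confined to an interval of length $b$, exceeds its mean
by $s>0$ or more with probability at most $\exp(-2ns^2/b^2)$. The same bound
holds for the lower tail.

\begin{lemma}[Random-precision test]\label{lem:test}
Fix $z$ and $g\in\cQ$. Draw $u$ uniformly from $[\eta,1]$, make
$\lceil L/u\rceil$ resets at $z$, and let
$F_g=\mathbf 1\{|\ehat_g(z)|>2H\sqrt u\}$. Then
\[
\E[F_g]\ge\frac{e_g(z)^2}{16H^2}-2\eta,\qquad\text{while}\qquad
\E[F_{\Qstar}]\le\eta .
\]
\end{lemma}

\begin{proof}
The samples $r^k+V^g_{h+1}(y^k)$ lie in $[0,2H]$. Given $u$, Hoeffding's
inequality shows that $|\ehat_g(z)-e_g(z)|\le2H\sqrt u$, except with
probability at most $2\exp(-2L)=2\eta^2\le\eta$. Since $e_{\Qstar}=0$, this
proves the second claim. When the estimate is this accurate, we have $F_g=1$
whenever $u<e_g(z)^2/(16H^2)$. The latter event has probability at least
$e_g(z)^2/(16H^2)-\eta$, which proves the first claim.
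\end{proof}

\begin{lemma}[Decoupling]\label{lem:decouple}
For a distribution $p$ on $\cQ$, let $\nu=\E_{f\sim p}[d_f]$ and
$\cE=\E_{g\sim p}\E_{z\sim\nu}[e_g(z)^2]$. Then
\[
\E_{g\sim p}\big[v(g)-J(\pi_g)\big]\le H\sqrt{\Ccov\,\cE}.
\]
\end{lemma}

\begin{proof}
We have $\E_{g\sim p}[d_g(z)^2]\le m(z)\nu(z)$. Summing over the points with
$\nu(z)>0$, Cauchy--Schwarz and \eqref{eq:envelope} give
\[
\E_{g\sim p}\sum_zd_g(z)e_g(z)
\le\Big(\sum_z\frac{\E_{g\sim p}[d_g(z)^2]}{\nu(z)}\Big)^{1/2}\cE^{1/2}
\le\sqrt{\Ccov\,\cE}.
\]
Multiply by $H$ and apply \eqref{eq:telescope}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first omit Line~\ref{line:redraw}, so that each $u_t$ can be regarded as
drawn afresh in round $t$. Let $\E_t$ denote expectation given the first $t-1$
rounds. These rounds determine
\[
\Phi_t=1/p_t(\Qstar)\qquad\text{and}\qquad
\Delta_t=J(\pistar)-\E_{g\sim p_t}[J(\pi_g)].
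\]

\paragraph{One round.}
Put $y_g=\lambda\big(V_1^g(x_1)-V_1^{\Qstar}(x_1)\big)$. Since
$|y_g|\le\lambda H\le\frac12$, we have $\frac12\le\exp(y_g)\le2$ and
$\exp(y_g)\le1+y_g+y_g^2\le1+y_g+\eta$. Also $2^{F'-F}\le1-F/2+F'$ for
$F,F'\in\{0,1\}$. The update rule therefore gives
\[
\frac{\Phi_{t+1}}{\Phi_t}
=\E_{g\sim p_t}\big[\exp(y_g)\,2^{F_{\Qstar}-F_g}\big]
\le\E_{g\sim p_t}\Big[1+y_g+\eta-\frac{F_g}4+2F_{\Qstar}\Big].
\]
Let $\nu$ and $\cE$ be as in Lemma~\ref{lem:decouple} with $p=p_t$. Given the
past, the tested point $z$ has law $\nu$ and is independent of $u_t$, and
$\E_t[y_g]=\lambda(v(g)-J(\pistar))$. Hence
\begin{align*}
\E_t\Big[\frac{\Phi_{t+1}}{\Phi_t}\Big]
&\le1+\lambda\,\E_{g\sim p_t}\big[v(g)-J(\pistar)\big]-\frac{\cE}{64H^2}+4\eta
&&\text{(Lemma~\ref{lem:test})}\\
&\le1-\lambda\Delta_t+\lambda H\sqrt{\Ccov\,\cE}-\frac{\cE}{64H^2}+4\eta
&&\text{(Lemma~\ref{lem:decouple})}\\
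&\le1-\lambda\Delta_t+16\lambda^2H^4\Ccov+4\eta
&&\text{(AM--GM)}\\
&\le\exp\big(-\lambda(\Delta_t-\veps/2)\big).
&&(\lambda^2H^4\Ccov=\eta=\lambda\veps/40)
\end{align*}

\paragraph{All rounds.}
Iterating this bound shows that
$\Phi_{N+1}\exp\big(\lambda\sum_{t\le N}(\Delta_t-\veps/2)\big)$ has
expectation at most $\Phi_1=|\cQ|$. By Markov's inequality it is at most
$2|\cQ|/\delta$ with probability at least $1-\delta/2$. Since
$\Phi_{N+1}\ge1$, on that event
\[
J(\pistar)-\E[J(\pihat)]=\frac1N\sum_{t=1}^N\Delta_t
\le\frac\veps2+\frac{\log(2|\cQ|/\delta)}{\lambda N}\le\veps .
\]

\paragraph{Sample complexity.}
Round $t$ uses $1+n_t$ episodes. Since $\E[1/u_t]=L/(1-\eta)$ and
$\eta\le1/1600$, we have $\E[1+n_t]\le2+L^2/(1-\eta)\le2L^2$. By Markov's
inequality, the event $\sum_t(1+n_t)\le4NL^2$ has probability at least $1/2$.
Restoring Line~\ref{line:redraw} conditions the whole run on this event. This
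enforces the episode bound and at most doubles the failure probability, from
$\delta/2$ to $\delta$. \qed

\section{Guarantee for \simgolf{} (Proof of Theorem~\ref{thm:golf})}
\label{app:golf}

We follow the outline of \citet{mfr} and \citet{xie}, with two shortcuts.
Direct exponential moment bounds replace Freedman's inequality, and counting
the current policy in the cumulative occupancy removes the burn-in times.

\paragraph{Concentration.}
Here $\ell^i_h(g)\in[0,4]$. Let $\bar\ell^i_h(g)$ be its mean given the first
$i-1$ rounds. Each reset sample lies in $[0,2]$ and so has variance at most
one. Therefore
\begin{equation}\label{eq:bias}
0\le\bar\ell_h^i(g)-\E^{\pi_{g^i}}\big[e_g(h,x_h,a_h)^2\big]\le1/K .
\end{equation}
For $s\in[0,1]$ we have $\exp(s)\le1+2s$ and $\exp(-s)\le1-s/2$. Conditioning
on one round at a time gives, for fixed $g,h,t$,
\[
\E\exp\Big(\sum_{i<t}\frac{\ell^i_h(\Qstar)}4\Big)\le\exp\Big(\frac N{2K}\Big)
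\le\exp\Big(\frac\beta{32}\Big),\qquad
\E\exp\Big(\sum_{i<t}\Big[\frac{\bar\ell^i_h(g)}8-\frac{\ell^i_h(g)}4\Big]\Big)\le1 .
\]
So each of the following statements fails with probability at most
$\exp(-7\beta/32)\le\delta/(3HN|\cQ|)$. For (a) and (b) this is Markov's
inequality. For (c) it is Hoeffding's inequality for the i.i.d.\ variables
$(V_1^g-V_1^{\Qstar})(x_1^i)\in[-1,1]$.
\begin{itemize}
\item[(a)] $\sum_{i<t}\ell_h^i(\Qstar)\le\beta$.
\item[(b)] If $\sum_{i<t}\ell_h^i(g)\le\beta$, then
$\sum_{i<t}\bar\ell_h^i(g)\le4\beta$.
\item[(c)] If $t\ge2$ and $\sum_{i<t}(V_1^g-V_1^{\Qstar})(x_1^i)\ge0$, then
$J(\pistar)-v(g)\le\sqrt{\beta/(t-1)}$.
\end{itemize}
With probability at least $1-\delta$ they hold for all $g,h,t$, and we assume
this from now on. By (a), $\Qstar\in\cQ^t$ for every $t$. Thus (c) applies to
$g^t$ for $t\ge2$, and
\begin{equation}\label{eq:optimism}
\sum_{t=1}^N\big(J(\pistar)-v(g^t)\big)\le1+2\sqrt{\beta N}\le3\sqrt{\beta N}.
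\end{equation}

\paragraph{Change of measure.}
Write $d_t=d_{g^t}$, $e_t=e_{g^t}$ and $D_t=\sum_{i\le t}d_i$. By (b),
\eqref{eq:bias} and $e_t^2\le4$, we have
$\sum_zD_t(z)e_t(z)^2\le4\beta+4\le5\beta$. At each point with $D_t>0$, the
bound $d_t\le\min\{m,D_t\}$ gives $d_t(m+D_t)\le2mD_t$. Using
$1-1/s\le\log s$, we get
\[
\frac{d_t^2}{D_t}\le\frac{2m\,d_t}{m+D_t}\le2m\log\frac{m+D_t}{m+D_{t-1}} .
\]
The logarithms telescope and $D_N\le Nm$, so
$\sum_{t,z}d_t^2/D_t\le2\Ccov\log(N+1)$ by \eqref{eq:envelope}. Now
\eqref{eq:telescope} and Cauchy--Schwarz give
\[
\sum_{t=1}^N\big(v(g^t)-J(\pi_{g^t})\big)=H\sum_{t,z}d_t(z)e_t(z)
\le H\sqrt{10\,\Ccov\beta N\log(N+1)} .
\]
Adding \eqref{eq:optimism} and dividing by $N$, we obtain
$J(\pistar)-\E[J(\pihat)]\le7H\sqrt{\Ccov\beta\log(N+1)/N}\le\veps$.

\paragraph{Sample complexity.}
The algorithm uses $N(1+HK)=O(HN^2/\beta)$ episodes. Since
$N=\widetilde O(H^2\Ccov\beta/\veps^2)$, this is bounded by \eqref{eq:old}.
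\qed

\end{document}
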